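# A Tight Lower Bound for Arrow–Hurwicz Methods under Compositional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex stochastic programs whose objective and constraints are compositions of expected-value functions. The compositional stochastic saddle point algorithm (CSSPA) of Thomdapu, Harshvardhan, and Rajawat solves such problems with $\mathcal O(\epsilon^{-4})$ samples. We prove a matching $\Omega(\epsilon^{-4})$ lower bound, with no logarithmic loss, for a class of methods that contains CSSPA. The step size, dual regularization, and constraint tightening may be adapted to the iterates. The moving average that tracks the inner function may be replaced by any linear estimator built from function values at adaptively chosen points. The output may be any point in the convex hull of the iterates, even one chosen in hindsight. The hard instance is a compositional representation of a linear program with seven variables and five constraints over a truncated cone. We also show that the plain moving average attains $\mathcal O(\epsilon^{-7/2})$ when there are no functional constraints, and attains the same complexity with zero expected violation when the primal update is augmented. The exponent four is therefore caused by the Arrow–Hurwicz treatment of the constraints.

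## I. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
F^\star=\min_{x\in\mathcal X}\ &F(x):=\mathbb E_\zeta\big[f(\mathbb E_\xi[g(x;\xi)];\zeta)\big]\\
\text{s.t. }\ &L_j(x):=\mathbb E_\psi\big[\ell_j(\mathbb E_\phi[h(x;\phi)];\psi)\big]\le0,\qquad 1\le j\le J,
\end{aligned}\tag{$\mathcal P$}
$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and $g$ and $h$ take values in $\mathbb R^m$ and $\mathbb R^d$. The composite functions $F$ and $L_j$ are convex, but their layers need not be. The outer functions have Lipschitz gradients, while the inner functions are only Lipschitz.

Thomdapu, Harshvardhan, and Rajawat [1] proposed CSSPA for this problem. It tracks the inner expectations by moving averages and inserts the estimates into an Arrow–Hurwicz iteration. With suitable parameters, its expected optimality gap after $T$ iterations is $\mathcal O(T^{-1/4})$ and its expected constraint values are nonpositive [1, Theorem 2 and Table I]. The constants do not depend on $n$, $m$, or $d$.

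This rate is far from the $T^{-1/2}$ rate of ordinary stochastic convex optimization. One might try to improve it through a sharper analysis, adaptive step sizes, mini-batches, tail averaging, extrapolated queries, or a better filter. We show that no combination of these changes the order of the worst-case error. Our contributions are as follows.

- We prove an $\Omega(T^{-1/4})$ lower bound for the class of Arrow–Hurwicz methods with linear estimators defined in Sec. III-A (Theorem 1). Together with [1], this makes the sample complexity of the class $\Theta(\epsilon^{-4})$.
- We show that the moving averages of CSSPA attain $\mathcal O(T^{-2/7})$ when $J=0$, and for every $J$ once a penalty term is added to the primal update (Theorem 2). The guarantee in [1] has the same exponent as the unconstrained guarantee in [2], but the constraints do make the method strictly slower.

### A. Related Work

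Wang, Fang, and Liu [2] proved the rate $T^{-1/4}$ for stochastic compositional gradient descent (SCGD), and $T^{-2/7}$ for an extrapolated variant under additional smoothness. They asked whether such rates can be improved. CSSPA combines SCGD with dual regularization [3] and constraint tightening [4].

The rate $T^{-1/2}$ is attainable when each layer is convex and the outer layer is monotone or the inner layer affine. See Zhang and Lan [5] for the unconstrained case and Yang et al. [6] for compositional constraints. These structural conditions are not assumed in [1] or here.

Other works improve the estimator by evaluating one sample at two points [7], by Jacobian corrections [8], or by multilevel combinations of outer gradients [9]. Those estimators lie outside our class. Theorem 1 is a lower bound for a class of methods, and not for all oracle algorithms.

To our knowledge, the best lower bound previously available for our class is the general $\Omega(T^{-1/2})$ bound [10], [11]. The closest work in spirit is that of Sarkar and Aggarwal [12]. They use a planar rotation to prove a residual lower bound for Krasnoselskii–Mann iterations with a fixed schedule, and use it to explain an exponent $1/4$ in two-time-scale stochastic approximation. Their bound concerns the last iterate and does not cover adaptive estimators or averaging. Likewise, the familiar cycling of descent-ascent on bilinear problems (see [13]) does not prevent averaged iterates from converging.

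Our proofs use three established ideas. Prescribing derivatives along a trajectory and interpolating afterwards is the resisting oracle technique [10], applied to SGD in [14]. Counting samples in the supports of bump functions comes from nonparametric regression [15]. The penalty term in Theorem 2 is that of Rockafellar's augmented Lagrangian [16].

Sec. II describes the hard problem, Sec. III states the results, and Sec. IV concludes. All proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $[\cdot]_+$ is the positive part. As in [1], $[\nabla h]_{ij}=\partial h_j/\partial x_i$, $\bar g=\mathbb E g$, and $\bar h=\mathbb E h$. The letter $C$ denotes a constant that may change from line to line. It is absolute everywhere except in Appendix D.

## II. Motivating Example

Let $K\ge100$ be an absolute constant to be fixed later, and put

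$$
\Lambda=1000,\qquad H=KT^{1/4},\qquad \varepsilon=\frac1{1600H}.
$$

The variable is $x=(p,q,z,\kappa)\in\mathbb R^4\times\mathbb R\times\mathbb R\times\mathbb R$, and the problem is

$$
\begin{aligned}
&\mathcal X=\{\|p\|\le q\le1,\ |z|\le1,\ 0\le\kappa\le1\},\\
&F(x)=-\Lambda(p_1+p_2+p_3+p_4)+\varepsilon q+\kappa/T,\\
&L_j(x)=p_j\quad(1\le j\le4),\qquad L_5(x)=p_4-q/H.
\end{aligned}\tag{1}
$$

The origin is optimal, so $F^\star=0$. A point with $p=-\frac12(1,1,1,1)$ and $q=1$ has Slater margin $1/2$. On $\mathcal X$ we have

$$
F(x)-F^\star+\Lambda\sum_{j=1}^4L_j(x)\ \ge\ \varepsilon q\ \ge\ 0.\tag{2}
$$

We start at $x_1=(0,1,0,1)$. It suffices to find a compositional representation of (1) under which $q$ never falls below $1/2$.

Informally, the construction works as follows. For $j\le3$, the pairs $(p_j,\lambda_j)$ behave as oscillators. Dual regularization could damp them, but it also equalizes $\lambda_4$ and $\lambda_5$, and a positive $\lambda_5$ pushes $q$ upward. A method that makes progress must therefore leave the oscillators almost undamped.

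The representation turns estimation error into a force. This force raises $q$, feeds the oscillation, and slowly moves $z$. The iterates then sweep out a two-dimensional region. On such a region, $T$ noisy values determine a Lipschitz function only to accuracy $T^{-1/4}$, and an error of that size is enough to hold $q$ in place. The coordinate $\kappa$ is a clock that keeps the iterates distinct.

## III. Limits of the Compositional Stochastic Saddle Point Method

### A. Algorithm Class

A method in the class $\mathcal M$ starts from deterministic $x_1\in\mathcal X$, $\lambda_1\ge0$, and $w_1$. At iteration $t$ it selects

- a query point $x'_t\in\mathbb R^n$;
- real weights $c_t=(c_{t,0},\dots,c_{t,t})$ that sum to one;
- a step size $\alpha_t\in[0,1]$, a regularization $r_t\in[0,1]$, and a tightening $\theta_t\ge0$.

These choices may be arbitrary deterministic functions of $T$, $\mathcal X$, the dimensions, the constants in Sec. III-B, and the history $(x_\tau,\lambda_\tau)_{\tau\le t}$. The method then performs the updates

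$$
w_{t+1}=c_{t,0}w_1+\sum_{\tau=1}^tc_{t,\tau}\,h(x'_\tau;\phi_\tau),\tag{3}
$$

$$
x_{t+1}=\Pi_{\mathcal X}\Big\{x_t-\alpha_t\Big(\nabla g(x_t;\xi_t)\nabla f(y_{t+1};\zeta_t)+\sum_{j}\lambda_{j,t}\nabla h(x_t;\phi_t)\nabla\ell_j(w_{t+1};\psi_t)\Big)\Big\},\tag{4}
$$

$$
\lambda_{j,t+1}=\big[(1-r_t)\lambda_{j,t}+\alpha_t\big(\ell_j(w_{t+1};\psi_t)+\theta_t\big)\big]_+.\tag{5}
$$

Here $y_{t+1}$ is any estimate of $\bar g(x_t)$. The output $\hat x$ is any point of $\operatorname{conv}\{x_1,\dots,x_{T+1}\}$.

CSSPA is the case $x'_t=x_t$, $\theta_t=\theta$, and $r_t=\alpha_t^2\delta_t$ in the notation of [1], with

$$
y_{t+1}=(1-\beta_t)y_t+\beta_tg(x_t;\xi_t),\qquad w_{t+1}=(1-\beta_t)w_t+\beta_th(x_t;\phi_t).\tag{6}
$$

The form (3) also covers sliding windows, filters with negative weights, the extrapolated tracker of [2], and kernel or local polynomial regression on all past samples. Mini-batches of function values correspond to steps with $\alpha_t=r_t=0$.

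### B. Assumptions

We work under the assumptions of [1].

**A1.** The samples $(\xi_t,\zeta_t,\phi_t,\psi_t)$ are i.i.d. Moreover, $\xi_t$ is independent of $\zeta_t$, and $\phi_t$ is independent of $\psi_t$.

**A2.** The functions $F$ and $L_j$ are convex on $\mathcal X$, whose squared diameter is at most $D_x$. Some point of $\mathcal X$ satisfies $\max_jL_j\le-\sigma_0<0$.

**A3.** $\mathbb E[\nabla g(x;\xi)\nabla f(\bar g(x);\zeta)]\in\partial F(x)$, and likewise for each $L_j$.

**A4.** On $\mathcal X$, the function $\bar g$ is $\sqrt{C_g}$-Lipschitz, $\mathbb E\|\nabla g\|^2\le C_g$, and $\mathbb E\|g-\bar g\|^2\le V_g$. The same holds for $h$ with constants $C_h,V_h$.

**A5.** The gradients of $f$ and $\ell_j$ are almost surely $L_f$- and $L_\ell$-Lipschitz. Their second moments are everywhere bounded by $C_f$ and $C_\ell$.

**A6.** $\mathbb E[\ell_j(\bar h(x);\psi)^2]\le B_\ell$ on $\mathcal X$.

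### C. Lower Bound

**Theorem 1 (Lower Bound).** *There are absolute constants $c_0>0$ and $T_0$, and absolute values of the constants in A2–A6, with the following property. For every $T\ge T_0$ and every method in $\mathcal M$, there is an instance of $(\mathcal P)$ satisfying A1–A6, with $n=7$, $J=5$, and $d=\mathcal O(T^{7/2})$, on which*

$$
\max\Big\{\mathbb E[F(\hat x)]-F^\star,\ \max_j\mathbb E[L_j(\hat x)]\Big\}\ \ge\ c_0T^{-1/4}.\tag{7}
$$

*Moreover, with probability at least $1-1/T$, inequality (7) holds without expectations for all $\hat x\in\operatorname{conv}\{x_1,\dots,x_{T+1}\}$ simultaneously.*

The bound applies even to methods that tolerate a constraint violation as large as their optimality gap. In the instance, the objective is linear, all derivatives are exact, and the only randomness is additive noise of norm one in the values of $h$. The inner function is infinitely differentiable, but its higher derivatives are not bounded uniformly in $T$. The proof is in Appendix C.

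### D. Rate of Convergence with Primal Augmentation

To locate the cause of the barrier, we keep the moving averages (6) and change how the constraints enter. Let

$$
\alpha_t=\alpha=T^{-5/7},\qquad \beta_t=\beta=T^{-4/7},\qquad R=1+2\sqrt{C_fC_gD_x}/\sigma_0,
$$

and write $\ell=(\ell_1,\dots,\ell_J)$. Set $\lambda_1=0$. Let $y_1$, $w_1$, and $v_1$ be averages of $\lceil1/\beta\rceil$ fresh samples of $g(x_1;\xi)$, $h(x_1;\phi)$, and $\ell(w_1;\psi)$, respectively. At iteration $t$, perform (6), perform (4) with $\tilde\lambda_t$ in place of $\lambda_t$, and replace (5) as follows:

$$
\begin{aligned}
\tilde\lambda_t&=\Pi_{[0,R]^J}\{\lambda_t+v_t+\theta\mathbf 1\},\\
\lambda_{t+1}&=\lambda_t+\alpha(\tilde\lambda_t-\lambda_t),\\
v_{t+1}&=(1-\beta)v_t+\beta\,\ell(w_{t+1};\psi_t).
\end{aligned}\tag{8}
$$

The output is $\hat x=\frac1T\sum_{t\le T}x_t$.

**Theorem 2 (Rate of Convergence).** *Under A1–A6 there are constants $C_0$ and $T_1$, depending only on $J$ and the constants in the assumptions, such that for $T\ge T_1$ and $\theta=C_0T^{-2/7}$,*

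$$
\mathbb E[F(\hat x)]-F^\star=\mathcal O(T^{-2/7}),\qquad \mathbb E[L_j(\hat x)]\le0\quad(1\le j\le J).
$$

For $J=0$, this method is basic SCGD with a warm start, which belongs to $\mathcal M$. We do not claim that the exponent $2/7$ is optimal. Its purpose is the separation shown in Table I. The proof is in Appendix D.

**Table I: Worst-case error under A1–A6**

| Method | Functional constraints | Error |
|---|---|---|
| CSSPA | yes | $\mathcal O(T^{-1/4})$, by [1] |
| Every method in $\mathcal M$ | yes | $\Omega(T^{-1/4})$, by Theorem 1 |
| SCGD with a warm start | no | $\mathcal O(T^{-2/7})$, by Theorem 2 |
| Augmented method (8) | yes | $\mathcal O(T^{-2/7})$, by Theorem 2 |

## IV. Conclusion

The sample complexity $\epsilon^{-4}$ of CSSPA is optimal within $\mathcal M$. A better order requires either different primal-dual dynamics, as in Theorem 2, or an estimator or parameter rule outside this class. Our lower bound uses deterministic parameter rules, a common primal and dual step size, and an inner dimension that grows with $T$. Whether these restrictions can be removed remains open.

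## Appendix A: Preliminary Results

Throughout Appendices A–C, $T$ is large and the problem is (1). After a translation of $\mathbb R^7$, the method starts at $x_1=(0,1,0,1)$. We put $x'_0=x_1$.

Fix a smooth function $\varphi:\mathbb R^7\to[0,1]$ that equals one on $[-\frac12,\frac12]^7$ and vanishes outside $(-1,1)^7$. For $0\le k\le\bar k:=\lfloor\frac18\log_2T\rfloor$, define

$$
s_k=4^{-k}T^{-1/4},\qquad \Phi_{k,\gamma}(x)=2^{-k}s_k\,\varphi(x/s_k-\gamma),\qquad \gamma\in\mathbb Z^7.
$$

Let $\Phi$ collect the $\mathcal O(T^{7/2})$ functions whose supports meet $\mathcal X$, and put $\Psi(x)=(x,\Phi(x))$. At any point, at most $2^7$ functions of each level are nonzero. Hence $\|\nabla\Psi\|\le C$ everywhere, and $\|\Psi\|\le3$ on $\mathcal X$.

We measure the inaccuracy of the estimator at time $t$ by

$$
b_t=\min\Big\{1,\ \max\big\{\|c_t\|,\ \|\bar\Psi_t-\Psi(x_t)\|\big\}\Big\},\qquad\text{where}\quad \bar\Psi_t=\sum_{\tau=0}^tc_{t,\tau}\Psi(x'_\tau).
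$$

The two norms represent noise and bias, respectively. Since the weights sum to one,

$$
\min\{b_t,\|c_t\|\}\ge(T+1)^{-1/2}=:2\iota.\tag{9}
$$

The first lemma shows that an accurate estimate needs many nearby samples.

**Lemma 1.** *If $k\le\bar k$ and $b_t<2^{-k}s_k/2$, then at least $1/(4b_t^2)$ indices $\tau\in\{0,\dots,t\}$ satisfy $\|x'_\tau-x_t\|\le4s_k$.*

*Proof.* Let $N$ be the number of such indices, and let $\gamma$ be a lattice point nearest to $x_t/s_k$. Then $\Phi_{k,\gamma}(x_t)=2^{-k}s_k$, and the support of $\Phi_{k,\gamma}$ lies within distance $\frac32\sqrt7\,s_k\le4s_k$ of $x_t$. Since $b_t<1$, both norms in its definition are at most $b_t$. By Cauchy–Schwarz,

$$
b_t\ \ge\ \Phi_{k,\gamma}(x_t)-\sum_\tau c_{t,\tau}\Phi_{k,\gamma}(x'_\tau)\ \ge\ 2^{-k}s_k\big(1-\sqrt N\,b_t\big).
$$

Thus $\sqrt N\,b_t\ge1/2$. ∎

Next, fix a smooth, concave, nondecreasing function $\bar S$ with $\bar S(r)=r$ on $[0,4]$ and $\bar S(r)=5$ for $r\ge6$. Put $S(w)=\bar S(\|w\|)\,w/\|w\|$ and $S(0)=0$. The map $S$ is 1-Lipschitz, and its second derivative is bounded independently of the dimension. Let $\check x_t$ consist of the first seven coordinates of $S(\bar\Psi_t)$. Since $\|x_t\|\le2$,

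$$
\|\check x_t\|\le5,\qquad \|\check x_t-x_t\|\le\min\{7,\ \|\bar\Psi_t-\Psi(x_t)\|\}\le7b_t.\tag{10}
$$

Finally, let $\operatorname{hub}(r)=\int_0^r\min\{r',1\}\,dr'$, and put

$$
\theta'_t=\theta_t+\operatorname{hub}\big((\|c_t\|-\iota)/\sqrt2\big)\ge0.
$$

The second lemma shows that inaccuracy can be turned into a force of our choice.

**Lemma 2.** *Fix a method in $\mathcal M$. Consider the deterministic recursion*

$$
x_{t+1}=\Pi_{\mathcal X}\Big\{x_t-\alpha_t\Big(\nabla F+\sum_j\lambda_{j,t}\nabla L_j-u_t\Big)\Big\},\tag{11}
$$

$$
\lambda_{j,t+1}=\big[(1-r_t)\lambda_{j,t}+\alpha_t\big(L_j(\check x_t)+\theta'_t\big)\big]_+,\tag{12}
$$

*in which the method selects its parameters as usual. Let $u_t$ be any function of the history and the current parameters that has zero $\kappa$-component and satisfies $\|u_t\|\le12b_t\|\lambda_t\|_1$.*

*Then (1) has a representation of the form $(\mathcal P)$ on which the method follows (11)–(12) for all $t\le T$, with probability at least $1-1/T$. This representation satisfies A1–A6 with absolute constants, and its inner dimension $d=\mathcal O(T^{7/2})$ depends only on $T$.*

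*Proof.* **The representation.** Take $g=F$ and $f(y)=y$. Let $\phi$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{T^3}\}$, where $\mathbf e_0,\dots,\mathbf e_{T^3}$ is an orthonormal basis.

We will choose a smooth map $(\chi,\chi_0)$, where $\chi$ has the dimension of $\Psi$ and $\chi_0$ is scalar. It will be supported near $\mathcal X$, have norm at most $\iota$, have Jacobian bounded by $C$, and vanish at all points $x_t$ and $x'_t$ of the recursion. Define

$$
h(x;\phi)=\big(\Psi(x),\ \chi(x),\ \langle\Psi(x),\chi(x)\rangle,\ \phi,\ \chi_0(x)-\iota\big),
$$

$$
\ell_j(w^1,\dots,w^5)=L_j(S(w^1))+\langle S(w^1),S(w^2)\rangle-w^3+\operatorname{hub}\big(\operatorname{dist}((w^4,w^5),\mathcal K)\big).
$$

Here $L_j$ reads the first seven coordinates of its argument, and $\mathcal K$ is the convex cone $\{\|w^4\|\le-w^5\}$.

The last term of $\ell_j$ is the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal K)$, so it is 1-Lipschitz with a 1-Lipschitz gradient. Hence A4 and A5 hold with absolute constants. Since $(0,\chi_0-\iota)\in\mathcal K$, we have $\ell_j(\bar h(x))=L_j(x)$ on a neighborhood of $\mathcal X$. This gives A2, A3, and A6, and A1 is immediate.

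Adding a constant to $h$ and subtracting it from the argument of each $\ell_j$ preserves these properties. Since the weights in (3) sum to one, we may therefore assume that $w_1=h(x_1;\mathbf e_0)$.

**The updates.** With probability at least $1-1/T$, the samples $\phi_1,\dots,\phi_T$ are orthogonal. Work on this event, and suppose that the method has followed the recursion up to time $t$. Then

$$
w_{t+1}=(\bar\Psi_t,\ 0,\ 0,\ w^4_{t+1},\ -\iota),\qquad \|w^4_{t+1}\|=\|c_t\|.
$$

The distance from $(w^4_{t+1},-\iota)$ to $\mathcal K$ is $(\|c_t\|-\iota)/\sqrt2$. Hence (5) coincides with (12).

Since $\chi(x_t)=0$, the chain rule gives

$$
\nabla h(x_t;\phi_t)\nabla\ell_j(w_{t+1})=\nabla L_j+\varrho_{j,t}+G_t\Delta_t,
$$

where $G_t=[\nabla\chi(x_t),\nabla\chi_0(x_t)]$ and

$$
\varrho_{j,t}=\nabla\Psi(x_t)\nabla(L_j\circ S)(\bar\Psi_t)-\nabla L_j,\qquad
\Delta_t=\Big(S(\bar\Psi_t)-\Psi(x_t),\ \min\Big\{\tfrac{\|c_t\|-\iota}2,\tfrac1{\sqrt2}\Big\}\Big).
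$$

If $\|\bar\Psi_t\|\le4$, then $\varrho_{j,t}=0$ and $S(\bar\Psi_t)=\bar\Psi_t$. Otherwise $b_t=1$ and $\|S(\bar\Psi_t)-\Psi(x_t)\|\ge1$. Using (9), in both cases we obtain

$$
\|\varrho_{j,t}\|\le Cb_t,\qquad \|\Delta_t\|\ge b_t/4.
$$

If $\alpha_t=0$, then (4) and (11) coincide trivially. If $\alpha_t>0$, they coincide when

$$
G_t=-\frac{\big(u_t+\sum_j\lambda_{j,t}\varrho_{j,t}\big)\Delta_t^{\mathsf T}}{\|\lambda_t\|_1\|\Delta_t\|^2},
$$

with $G_t=0$ if $\lambda_t=0$. These matrices satisfy $\|G_t\|\le C$, and they are determined by the recursion alone.

**Interpolation.** We have $\kappa_{t+1}=\kappa_t-\alpha_t/T$, so the points $x_t$ with $\alpha_t>0$ are distinct. Set

$$
(\chi,\chi_0)(x)=\sum_{t:\,\alpha_t>0}\varphi\big((x-x_t)/\varrho\big)\,G_t^{\mathsf T}(x-x_t).
$$

Choose $\varrho>0$ so small that the norm is at most $\iota$, the supports are disjoint, and each support contains no iterate or query point other than its center. The Jacobian is bounded by $C$ regardless of $\varrho$, and it equals $G_t$ at $x_t$. Induction on $t$ completes the proof. ∎

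## Appendix B: Intermediate Results

We now choose the force. Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ act on the first three coordinates of a vector by

$$
Ap=\sqrt{2/3}\,\sum_{j=1}^3e^{2\pi\mathrm ij/3}p_j.
$$

As a real linear map, it satisfies $AA^{\mathsf T}=I$ and $A\mathbf 1=0$. Define

$$
P_t=Ap_t,\qquad M_t=A\lambda_t,\qquad E_t=A(\check x_t-x_t),\qquad a_t=\max_{\sigma=\pm1}|P_t+\sigma\mathrm iM_t|.
$$

The amplitude $a_t$ satisfies $|P_t|,|M_t|\le a_t\le|P_t|+|M_t|$. Let $\sigma_t$ attain the maximum, write $Z_t=P_t+\sigma_t\mathrm iM_t$, and set

$$
U_t=-\sigma_t\mathrm iE_t+b_tZ_t/|Z_t|,
$$

where $Z_t/|Z_t|=1$ if $Z_t=0$. By (10), $|U_t|\le8b_t$.

The sign $o_t$ gives the direction in which $z$ moves. Put $o_1=1$. For $t>1$, let $o_t=-1$ if $z_t\ge\frac12$, let $o_t=1$ if $z_t\le-\frac12$, and let $o_t=o_{t-1}$ otherwise. The force is

$$
u_t=(u^p_t,u^q_t,u^z_t,0)=\min\{1,\|\lambda_t\|_1\}\,\big(A^{\mathsf T}U_t,\ 8b_t,\ o_tb_t/2,\ 0\big).\tag{13}
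$$

It satisfies the hypothesis of Lemma 2, and $\|u^p_t\|\le u^q_t$. The projection never acts on $z$ or $\kappa$.

The rest of this appendix concerns the deterministic recursion (11)–(13). The *length* of a set $I$ of iterations is $|I|=\sum_{t\in I}\alpha_t$. An *interval* is a set of consecutive iterations, and $I^+$ denotes $I$ together with the next iteration. Since $\alpha_t\le1$, for any $l>0$ an interval can be cut into pieces with lengths in $[l,l+1)$ and a remainder of length less than $l$.

Put $\mu_t=(\lambda_{1,t},\lambda_{2,t},\lambda_{3,t},\lambda_{4,t}+\lambda_{5,t})$. Before projection, the new values of $p$ and $q$ are

$$
\tilde p_t=p_t+\alpha_t(\Lambda\mathbf 1-\mu_t+u^p_t),\qquad \tilde q_t=q_t+\alpha_t(-\varepsilon+\lambda_{5,t}/H+u^q_t).
$$

The point $p_{t+1}$ is the projection of $\tilde p_t$ onto the ball of radius $q_{t+1}$. Write

$$
p_{t+1}=(1-\varsigma_t)\tilde p_t,\qquad \nu_t=\|\tilde p_t-p_{t+1}\|,
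$$

with $\varsigma_t=0$ when $\nu_t=0$. The value $q_{t+1}$ minimizes $(q-\tilde q_t)^2+[\|\tilde p_t\|-q]_+^2$ over $[0,1]$. Its optimality condition gives

$$
q_{t+1}<1\quad\Longrightarrow\quad q_{t+1}-q_t\ge\Xi_t-\varepsilon\alpha_t,\qquad \Xi_t:=\nu_t+\alpha_t(u^q_t+\lambda_{5,t}/H)\ge0.\tag{14}
$$

We first show that progress in $q$ requires a long interval with little damping.

**Lemma 3.** *Suppose that $q_t<1/2$ for some $t\le T+1$. Then there is an interval $W$ with $|W|\ge H-4$ such that*

1. *$1\le\lambda_{j,t}\le2\Lambda$ for $j\le3$ and $t\in W^+$;*
2. *$\sum_Wr_t\le1/40$, $\ \sum_W\varsigma_t\le3/200$, and $\sum_W\alpha_tb_t\le1$.*

*Proof.* Let $t_1$ be the first time with $q_{t_1}<1/2$, and let $t_0$ be the last earlier time with $q_{t_0}=1$. Then (14) applies on $V=\{t_0,\dots,t_1-1\}$. In particular $q_{t+1}\ge1/3$ on $V$, so $\varsigma_t\le3\nu_t$ there. Summing (14) gives

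$$
\sum_V\Xi_t\le\varepsilon|V|-\tfrac12,
$$

and so $|V|\ge800H$.

Cut $V$ into pieces with lengths in $[H,H+1)$, and group them into consecutive triples. Each triple has length at most $4H$, so there are at least $|V|/(4H)-1\ge|V|/(8H)$ triples. One of them, say $V'=I_1\cup I_2\cup I_3$, satisfies

$$
\sum_{V'}\Xi_t\le8H\varepsilon=1/200.\tag{15}
$$

Sum the update of $p_j$ over any interval $I\subset V'$. Using $|p_j|\le1$, $\|u^p_t\|\le u^q_t$, and (15), we get

$$
\Big|\sum_I\alpha_t(\mu_{j,t}-\Lambda)\Big|\le3,\qquad 1\le j\le4.\tag{16}
$$

**The regularization is small.** By (16), some $\tau\in I_1$ has $\mu_{4,\tau}\le\Lambda+1$. By (15), $\sum_{I_3}\alpha_t\lambda_{5,t}\le H/200$. Since $\lambda_4-\lambda_5=\mu_4-2\lambda_5$, inequality (16) yields some $t'\in I_3$ with $\lambda_{4,t'}-\lambda_{5,t'}\ge\Lambda-1$.

On the other hand, (10) and (12) imply

$$
[\lambda_{4,t+1}-\lambda_{5,t+1}]_+\le(1-r_t)[\lambda_{4,t}-\lambda_{5,t}]_++5\alpha_t/H.
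$$

Iterating from $\tau$ to $t'$ gives

$$
\Lambda-1\le(\Lambda+1)\exp\Big(-\sum_{I_2}r_t\Big)+20.
$$

Hence $\sum_{I_2}r_t\le\ln(1001/979)<1/40$.

**The multipliers stay in range.** For $j\le3$ and $\tau\le t$ in $I_2$, equation (12) and $\theta'\ge0$ now give

$$
\lambda_{j,t}\ge0.9\,\lambda_{j,\tau}-5(\alpha_\tau+\dots+\alpha_{t-1}).\tag{17}
$$

Obtain $W$ by removing from each end of $I_2$ an interval with length in $[1,2)$. Fix $t\in W^+$. Within $I_2$ there is an interval with length in $[1,2)$ that ends at $t-1$, and another that begins at $t$. By (16), the first contains a time with $\lambda_j\ge\Lambda-3$, and the second contains a time with $\lambda_j\le\Lambda+3$. Applying (17) twice gives

$$
0.9(\Lambda-3)-10\le\lambda_{j,t}\le(\Lambda+13)/0.9,
$$

which proves part 1. In particular $u^q_t=8b_t$ on $W$, and the rest of part 2 follows from (15). ∎

On $W$, the positive part in (12) is inactive for $j\le3$, and the first factor in (13) equals one. Since $A\mathbf 1=0$, both $\Lambda$ and $\theta'_t$ cancel when we apply $A$. For $t\in W$ this leaves

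$$
P_{t+1}=(1-\varsigma_t)(P_t-\alpha_tM_t+\alpha_tU_t),\qquad M_{t+1}=(1-r_t)M_t+\alpha_t(P_t+E_t).\tag{18}
$$

Put $\rho_t=2\varsigma_t+r_t$, so that $\sum_W\rho_t\le1/10$. For $t\in W^+$, define the normalized amplitude

$$
\tilde a_t=a_t\Big/\prod_{\tau\in W,\ \tau<t}(1-\rho_\tau).
$$

The next lemma shows that every inaccuracy increases this amplitude.

**Lemma 4.** *On $W^+$ we have $0.9\,\tilde a_t\le a_t\le\tilde a_t\le4\Lambda$. For $t\in W$,*

$$
\tilde a_{t+1}\ge\tilde a_t+\tfrac18\big(\alpha_tb_t+\alpha_t^2a_t\big).\tag{19}
$$

*Proof.* The first claim follows from $\sum_W\rho_t\le1/10$ and $a_t\le1+2\sqrt3\Lambda$. For the second, drop the index $t$. By (18) and the choice of $U$, the error $E$ cancels:

$$
P_{t+1}+\sigma\mathrm iM_{t+1}=\frac Z{|Z|}\big(a+\alpha b+\sigma\mathrm i\alpha a\big)-\varsigma(P-\alpha M+\alpha U)-\sigma\mathrm irM.
$$

The first term has modulus at least

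$$
\max\{a+\alpha b,\ a+\alpha^2a/3\}\ge a+\tfrac14(\alpha b+\alpha^2a).
$$

The other two terms have total modulus at most $\rho a+8\varsigma\alpha b\le\rho a+\alpha b/8$. Hence

$$
a_{t+1}\ge(1-\rho)a+\tfrac18(\alpha b+\alpha^2a),
$$

which implies (19). ∎

Put $\bar a_k=4\Lambda\cdot16^{-k}$, and define the *stages*

$$
W_k=\{t\in W:\ \tilde a_t>\bar a_{k+1},\ \tilde a_{t+1}\le\bar a_k\},\qquad 0\le k\le\bar k.
$$

These are intervals, because $\tilde a_t$ is nondecreasing. The last lemma shows that $T$ samples cannot sustain a long stage.

**Lemma 5.** *For $0\le k\le\bar k$, we have $|W_k|\le C2^{-k}T^{1/4}$, where $C$ does not depend on $K$.*

*Proof.* Write $a=\bar a_k$ and $s=s_k$. On $W_k$ we have $a/18\le a_t\le a$. Summing (19) over $W_k$ therefore gives

$$
\sum_{W_k}\big(\alpha_tb_t/a+\alpha_t^2+\rho_t\big)\le145.
$$

Cut $W_k$ into $N$ *blocks* with lengths in $[5,6)$ and a remainder. Since $2^{-k}T^{1/4}\ge1$, it suffices to bound $N$. We may assume that $N\ge C_12^{-k}T^{1/4}$ for a large absolute constant $C_1$. Then $\delta:=300/N$ is below any prescribed absolute constant, and

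$$
500\,\delta a\le2^{-k}s.\tag{20}
$$

Call a block $I$ *calm* if $\sum_I(\alpha_tb_t/a+\alpha_t^2+\rho_t)\le\delta$. At least $N/2$ blocks are calm. For a calm block, put $B_I=\sum_I\alpha_tb_t$, so that $0<B_I\le\delta a$.

**Step 1: the iterates travel a distance of order $a$ in a calm block.** Let $(P_*,M_*)$ be the state at the start of $I$, and let $\vartheta_t$ be the length elapsed in $I$ before time $t$. One step of (18) differs from the isometry

$$
(P,M)\mapsto(P\cos\alpha_t-M\sin\alpha_t,\ M\cos\alpha_t+P\sin\alpha_t)
$$

by at most $C(\alpha_tb_t+\alpha_t^2a+\rho_ta)$. Hence

$$
|P_t-(P_*\cos\vartheta_t-M_*\sin\vartheta_t)|\le C\delta a,\qquad t\in I.
$$

Since $\alpha_t\le\sqrt\delta$ and $|I|\ge5$, the values $\vartheta_t$ come within $\sqrt\delta$ of each of $0,\frac\pi2,\pi,\frac{3\pi}2$. Also $2\max\{|P_*|,|M_*|\}\ge a/18$. Two of the points $P_t$ with $t\in I$ are therefore at least $a/18-C\sqrt\delta\,a\ge a/20$ apart.

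Let $\pi_t$ be the coordinate of $P_t$ along the line joining these two points. It is a 1-Lipschitz function of $x_t$. The segments from $\pi_t$ to $\pi_{t+1}$, for $t\in I$, cover a set of measure at least $a/20$. By (18),

$$
|\pi_{t+1}-\pi_t|\le\alpha_ta+8\alpha_tb_t+\rho_ta.\tag{21}
$$

**Step 2: a calm block needs many nearby samples.** Call $t\in I$ *accurate* if $b_t\le200B_I$ and $\alpha_t\le200\delta$. By Markov's inequality, the other times in $I$ have total length at most $1/100$. By (21), their segments have total measure at most $a/100+8\delta a\le a/40$.

The segments of the accurate times thus cover measure at least $a/40$. By (20) and (21), each has measure at most $208\,\delta a\le s$.

Choose a maximal set of accurate times whose values $\pi_t$ are pairwise more than $8s$ apart. The $9s$-neighborhoods of these values cover all accurate segments, so the set has at least $a/(720s)$ elements. The balls of radius $4s$ around the corresponding points $x_t$ are disjoint.

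At each of these times, $b_t\le200\,\delta a<2^{-k}s/2$, so Lemma 1 applies. Consequently, at least

$$
\frac a{720s}\cdot\frac1{4(200B_I)^2}=\frac a{CsB_I^2}\tag{22}
$$

indices $\tau$ have $x'_\tau$ within distance $4s$ of an iterate of $I$.

**Step 3: different blocks cannot share too many samples.** On $W$ we have $|z_{t+1}-z_t|=\alpha_tb_t/2$. By Lemma 3, $z$ travels at most $1/2$ during $W$. Consecutive reversals of its direction require a travel of at least one, so $z$ reverses at most once during $W$. During a calm block it travels $B_I/2\le s$.

Partition the $z$-axis into cells $Q$ of width $s$, and let $N_Q$ be the number of calm blocks that start in $Q$. These blocks stay in a range of width $3s$, which $z$ traverses at most twice. Their values $B_I/2$ therefore sum to at most $6s$. If $N_Q>0$, one of them has $B_I\le12s/N_Q$, and hence

$$
B_I^2\le\frac{12s}{N_Q}\,\delta a.
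$$

By (22), at least $N_QN/(Cs^2)$ indices $\tau$ have the $z$-coordinate of $x'_\tau$ within $5s$ of $Q$. Each of the $T+1$ indices is counted for at most twelve cells. Summing over $Q$ gives

$$
12(T+1)\ge\frac{N^2}{Cs^2}.
$$

Thus $N\le Cs\sqrt T=C4^{-k}T^{1/4}$. None of the constants involves $K$. ∎

## Appendix C: Proof of Theorem 1

Suppose that the recursion (11)–(13) has $q_t<1/2$ for some $t\le T+1$, and take $W$ from Lemma 3. Every $t\in W$ is of one of three kinds.

- It belongs to a stage $W_k$.
- It satisfies $\tilde a_t\le\bar a_{k+1}<\tilde a_{t+1}$ for some $k\le\bar k$. There are at most $\bar k+1$ such times.
- It satisfies $\tilde a_{t+1}\le\bar a_{\bar k+1}\le4\Lambda T^{-1/2}$. By (9) and (19), these times have total length at most $32\Lambda\sqrt{(T+1)/T}\le C$.

Lemma 5 now gives

$$
KT^{1/4}-4\le|W|\le C+\bar k+1+C\sum_{k\ge0}2^{-k}T^{1/4}\le CT^{1/4},
$$

where $C$ does not depend on $K$. For a sufficiently large absolute $K$, this is a contradiction. Hence $q_t\ge1/2$ for all $t\le T+1$.

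Take the instance given by Lemma 2. With probability at least $1-1/T$, the method follows the recursion, and then every point in the convex hull of its iterates has $q\ge1/2$. The left side of (2) at $\hat x$ is at least $\varepsilon/2$ on this event, and it is always nonnegative. Its expectation is therefore at least $\varepsilon/4$.

It follows that the maximum in (7) is at least

$$
\frac{\varepsilon}{4(1+4\Lambda)}=c_0T^{-1/4}.
$$

On the event above, the same bound holds without expectations. ∎

## Appendix D: Proof of Theorem 2

Here $C$ may depend on $J$ and the constants in A2–A6, but not on $T$ or on $\theta\in[0,\sigma_0/2]$. Write $L=(L_1,\dots,L_J)$, and define

$$
\mathcal L(x,\lambda)=F(x)+\lambda^{\mathsf T}(L(x)+\theta\mathbf 1),\qquad
\mathcal A(x,\lambda)=\max_{\mu\in[0,R]^J}\Big\{\mathcal L(x,\mu)-\tfrac12\|\mu-\lambda\|^2\Big\}.
$$

The tightened problem satisfies Slater's condition, so $\mathcal L$ has a saddle point $(x^\theta,\lambda^\theta)$. The function $F$ varies by at most $\sqrt{C_fC_gD_x}$ on $\mathcal X$. Evaluating $\mathcal L(\cdot,\lambda^\theta)$ at the Slater point gives $\|\lambda^\theta\|_1\le R-1$. Mixing an optimal point of $(\mathcal P)$ with the Slater point gives $F(x^\theta)\le F^\star+C\theta$.

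The function $\mathcal A$ is concave in $\lambda$ and varies by at most $C$ on $\mathcal X\times[0,R]^J$. At $(x_t,\lambda_t)$, the maximizer in its definition and its $\lambda$-gradient are

$$
\bar\lambda_t=\Pi_{[0,R]^J}\{\lambda_t+L(x_t)+\theta\mathbf 1\},\qquad d_t=\bar\lambda_t-\lambda_t.
$$

Note that $\lambda_t\in[0,R]^J$ and $\|\tilde\lambda_t-\bar\lambda_t\|\le\|v_t-L(x_t)\|$. Put

$$
e_t^2=\mathbb E\big[\|y_{t+1}-\bar g(x_t)\|^2+\|w_{t+1}-\bar h(x_t)\|^2+\|v_t-L(x_t)\|^2\big],
$$

$$
e^2=\frac1T\sum_{t\le T}e_t^2,\qquad \omega=\frac1{\alpha T}+\alpha+e.
$$

**Step 1: the gap and the dual motion.** Let $x\in\mathcal X$ depend only on samples drawn before iteration $t$. The direction in the primal update has second moment at most $C$. If we replace $(y_{t+1},w_{t+1},\tilde\lambda_t)$ in it by $(\bar g(x_t),\bar h(x_t),\bar\lambda_t)$, we obtain an unbiased subgradient of $\mathcal L(\cdot,\bar\lambda_t)$. Bounding the difference by A4, A5, and Cauchy–Schwarz gives

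$$
\begin{aligned}
\mathbb E\|x_{t+1}-x\|^2\le{}&\mathbb E\|x_t-x\|^2-2\alpha\,\mathbb E\big[\mathcal L(x_t,\bar\lambda_t)-\mathcal L(x,\bar\lambda_t)\big]\\
&+C\alpha^2+C\alpha e_t\big(\mathbb E\|x_t-x\|^2\big)^{1/2}.
\end{aligned}\tag{23}
$$

For fixed $\lambda\in[0,R]^J$, the projection inequality for $\bar\lambda_t$ and the update (8) give, respectively,

$$
\mathcal L(x_t,\lambda)-\mathcal L(x_t,\bar\lambda_t)+\|d_t\|^2\le d_t^{\mathsf T}(\lambda-\lambda_t),
$$

$$
\mathbb E\|\lambda_{t+1}-\lambda\|^2\le\mathbb E\|\lambda_t-\lambda\|^2-2\alpha\,\mathbb E[d_t^{\mathsf T}(\lambda-\lambda_t)]+C\alpha^2+C\alpha e_t.
$$

Combine these with (23) at $x=x^\theta$, use $\mathcal L(x^\theta,\bar\lambda_t)\le F(x^\theta)$, and sum over $t$. This yields

$$
\frac1T\sum_{t\le T}\mathbb E\big[\mathcal L(x_t,\lambda)-F(x^\theta)+\|d_t\|^2\big]\le C\omega.\tag{24}
$$

Since $\mathcal L(x_t,\lambda^\theta)\ge F(x^\theta)$, the choice $\lambda=\lambda^\theta$ shows that

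$$
\frac1T\sum_{t\le T}\mathbb E\big[\|d_t\|^2+\|\tilde\lambda_t-\lambda_t\|^2\big]\le C(\omega+e^2).\tag{25}
$$

**Step 2: the primal motion.** For $0\le k<T$, let

$$
D_k^2=\frac1T\sum_{t=1}^{T-k}\mathbb E\|x_{t+k}-x_t\|^2.
$$

With $\tau=t+k$, the definition and concavity of $\mathcal A$ give

$$
\begin{aligned}
\mathcal L(x_t,\bar\lambda_\tau)-\mathcal L(x_\tau,\bar\lambda_\tau)
&\le\mathcal A(x_t,\lambda_\tau)-\mathcal A(x_\tau,\lambda_\tau)\\
&\le\mathcal A(x_t,\lambda_t)-\mathcal A(x_\tau,\lambda_\tau)+d_t^{\mathsf T}(\lambda_\tau-\lambda_t).
\end{aligned}
$$

Sum over $1\le t\le T-k-1$. The differences of $\mathcal A$ telescope to at most $Ck$. By (8) and (25), the last terms contribute at most $C\alpha kT(\omega+e^2)$ in expectation.

Now apply (23) at time $\tau$ with $x=x_t$, and use $1/T\le\alpha\omega$. We obtain

$$
D_{k+1}^2\le D_k^2+C\alpha^2+C\alpha^2k(\omega+e^2)+C\alpha eD_k.
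$$

Sum this recursion from $D_0=0$, and absorb the term $C\alpha ke\max_{i\le k}D_i$ by Young's inequality. The result is

$$
D_k^2\le C\alpha^2k+C\alpha^2k^2(\omega+e^2).\tag{26}
$$

**Step 3: the tracking errors.** Unrolling (6) gives

$$
\begin{aligned}
y_{t+1}-\bar g(x_t)={}&(1-\beta)^t\big(y_1-\bar g(x_t)\big)\\
&+\sum_{k=0}^{t-1}\beta(1-\beta)^k\big(g(x_{t-k};\xi_{t-k})-\bar g(x_{t-k})\big)\\
&+\sum_{k=0}^{t-1}\beta(1-\beta)^k\big(\bar g(x_{t-k})-\bar g(x_t)\big).
\end{aligned}
$$

We bound the mean square of each term, averaged over $t$.

- The warm start gives $\mathbb E\|y_1-\bar g(x_t)\|^2\le C(\beta+\alpha^2t^2)$. The first term therefore contributes at most $C\beta+C\alpha^2/(\beta^3T)\le C\beta+C(\alpha/\beta)^2\omega$.
- The second term is a weighted sum of martingale differences, and contributes at most $C\beta$.
- By Jensen's inequality and (26), the third term contributes at most $C\sum_k\beta(1-\beta)^kD_k^2\le C\beta+C(\alpha/\beta)^2(\omega+e^2)$.

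The same bounds hold for $w_{t+1}-\bar h(x_t)$.

For $v$, condition on the past and on $\phi_t$. By A1, A5, and A6, the sample $\ell(w_{t+1};\psi_t)$ then has mean within $C\|w_{t+1}-\bar h(x_t)\|$ of $L(x_t)$, and variance at most $C(1+\|w_{t+1}-\bar h(x_t)\|^2)$. Also $\mathbb E\|v_1-L(x_1)\|^2\le C\beta$. Unrolling $v_{t+1}-L(x_{t+1})$ thus gives the same three bounds, with $D_{k+1}$ in place of $D_k$, plus $C$ times the averaged mean square error of $w$. Altogether,

$$
e^2\le C\beta+C(\alpha/\beta)^2(\omega+e^2).
$$

**Step 4: the rate.** Since $\alpha/\beta=T^{-1/7}$, for large $T$ the last inequality gives $e\le C\sqrt\beta+C(\alpha/\beta)\sqrt\omega$. Inserting this into the definition of $\omega$ yields

$$
\omega\le C\Big(\frac1{\alpha T}+\alpha+\sqrt\beta+\frac{\alpha^2}{\beta^2}\Big)\le CT^{-2/7}.
$$

As in [1], we finish by choosing two multipliers in (24). The choice $\lambda=0$ and Jensen's inequality give

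$$
\mathbb E[F(\hat x)]-F^\star\le C(\omega+\theta).
$$

The choice $\lambda=\lambda^\theta+\mathbf e_j\in[0,R]^J$ gives

$$
\mathbb E[L_j(\hat x)]+\theta\le C\omega\le C_0T^{-2/7},
$$

where $C_0$ does not depend on $\theta$. Setting $\theta=C_0T^{-2/7}$, which is at most $\sigma_0/2$ for large $T$, proves both claims. ∎

## References

[1] S. T. Thomdapu, Harshvardhan, and K. Rajawat, "Stochastic compositional gradient descent under compositional constraints," arXiv:2012.09400, 2020.

[2] M. Wang, E. X. Fang, and H. Liu, "Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions," *Math. Program.*, vol. 161, 2017.

[3] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] Z. Akhtar, A. S. Bedi, and K. Rajawat, "Conservative stochastic optimization with expectation constraints," arXiv:2008.05758, 2020.

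[5] Z. Zhang and G. Lan, "Optimal algorithms for convex nested stochastic composite optimization," arXiv:2011.10076, 2020.

[6] S. Yang, W. You, Z. Zhang, and E. X. Fang, "Stochastic compositional optimization with compositional constraints," arXiv:2209.04086, 2022.

[7] T. Chen, Y. Sun, and W. Yin, "Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization," arXiv:2008.10847, 2020.

[8] A. Ruszczyński, "A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization," *SIAM J. Control Optim.*, vol. 59, 2021.

[9] Y. Hu, X. Chen, and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," in *Proc. NeurIPS*, 2021.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

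[12] D. Sarkar and V. Aggarwal, "Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration," arXiv:2607.13414, 2026.

[13] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[14] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

[15] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[16] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Math. Program.*, vol. 5, 1973.
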